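# THE EFFICIENCY OF VARIATIONAL ESTIMATORS FOR A CIRCULAR MRF AND ITS JUMP AT THE KOSTERLITZ–THOULESS TRANSITION

Claude

*Autonomous unpublished manuscript*

We determine how much accuracy is lost by estimating from local conditional distributions in the nearest-neighbour Markov random field (MRF) on $\mathbb Z^d$, $d\ge2$, with angular spins and energy $-\sum\beta_k\cos(x_{j+e_k}-x_j-\alpha_k)$. We compare rotation invariant, finite range variational and pseudo-likelihood estimators of the frequency $\alpha_k$ with maximum likelihood under free boundary conditions. Their best asymptotic efficiency is exactly $1-\Upsilon_k/F_k$, where $F_k$ is the Fisher information per site and $\Upsilon_k$ is the helicity modulus with Dirichlet boundary conditions. This holds for all $\beta$ if $d=2$, and for almost all $\beta$ if $d\ge3$. In the isotropic planar model the efficiency is one below the Kosterlitz–Thouless point $\beta_c$ and is bounded away from one on $[\beta_c,\infty)$. On that interval we prove the Nelson–Kosterlitz inequality $\Upsilon\ge2/\pi$, by estimating the position of a vortex. For $d\ge3$ the efficiency tends to zero as $\min_k\beta_k\to\infty$.

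*Key words and phrases.* Variational estimators, pseudo-likelihood, asymptotic efficiency, plane rotator, helicity modulus.

## 1. Introduction

A Gibbs distribution has simple local conditional distributions, but its likelihood can seldom be computed. The estimators used in image analysis and spatial statistics are therefore often built from the conditional distributions alone. The principal examples are: (a) maximum pseudo-likelihood (MPL) [3]; (b) its versions based on blocks [20]; and (c) the variational estimators (VEs) of Almeida and Gidas [2], which include what was later called score matching [19]. Such *local* estimators obey central limit theorems without mixing assumptions [2, 7, 17]. Almeida and Gidas raised the problem of their efficiency, relative to one another and to maximum likelihood (ML), and observed that it leads to correlation inequalities.

For independent observations, score matching can be very inefficient [22], but suitable test functions recover the accuracy of ML [10, 26]. For random fields, Guyon and Künsch [17] compared estimators in the Ising model, and Janžura [20] studied the efficiency of ML and of a class of pseudo-likelihoods. A loss is to be expected at a critical point where the information per site diverges. Elsewhere one might hope to remove it by enlarging the range of the estimating equations.

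In this paper we compute the best efficiency of local estimators in a model with a phase transition. The hope turns out to fail on an open set of parameters, although the information per site stays finite. The spins $x_j$ lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and the energy is

$$H_\theta(x)=-\sum_j\sum_{k=1}^d\beta_k\cos(x_{j+e_k}-x_j-\alpha_k),\qquad\theta=(\beta,\alpha)\in(0,\infty)^d\times\mathbb T^d.\tag{1.1}$$

This is an exponential family with natural parameters $\beta_k\cos\alpha_k$ and $\beta_k\sin\alpha_k$. It describes a wave-like texture of frequency $\alpha$. For $\alpha=0$ it is the plane rotator (XY) model.

ML estimation of $\alpha$ is unusually simple here. With free boundary conditions, the substitution $x_j\to x_j+\alpha\cdot j$ removes $\alpha$ from the normalizing constant. Whatever $\beta$ is, the ML estimator is therefore

$$\hat\alpha_k=\arg\sum_j\exp\{\mathrm i(x_{j+e_k}-x_j)\}.\tag{1.2}$$

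To see why local estimators may do worse, replace the cosine by a parabola. The part of the energy that is linear in $\alpha$ then telescopes to a boundary term, which the conditional distributions do not see. For angular spins, vortices interfere with this telescoping, and the question is how much of it survives.

Our answer is the identity

$$F_k=I_k+\Upsilon_k.\tag{1.3}$$

Here $1/F_k$ is the asymptotic variance of (1.2), and $1/I_k$ is the infimum of the asymptotic variances of local estimators (Section 2B). The term $\Upsilon_k$ is the helicity modulus [12], the second derivative of the free energy under a twist of the boundary values. The interpretation of $F_k$ holds for all $\beta$ if $d=2$ and for almost all $\beta$ otherwise. We show that $\Upsilon_k=0$ when the spin correlations are summable, and that $I_k/F_k=O(1/\min_l\beta_l)$ when $d\ge3$. For $d=2$ and $\beta_1=\beta_2=\beta$ we prove

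$$\Upsilon=0\quad\text{if }\beta<\beta_c,\qquad\Upsilon\ge2/\pi\quad\text{if }\beta\ge\beta_c.\tag{1.4}$$

Thus the efficiency jumps at the Kosterlitz–Thouless point.

Statement (1.4) is of independent interest. Nelson and Kosterlitz [30] predicted a jump of exactly $2/\pi$. Chayes [6] proved the discontinuity of a differently defined stiffness, and Lammers [24] proved a universal gap, with an unspecified constant, for the dual height function. We know of no earlier proof of the lower bound with the predicted constant. We do not prove equality at $\beta_c$. Our proof turns the energy–entropy argument of [23] into an estimation problem: when $\Upsilon>0$, the position of an inserted vortex can be read from the sample, and Fano's inequality supplies the entropy.

The identity (1.3) rests on a correlation inequality. Its analogue for periodized Gaussians is due to Regev and Stephens-Davidowitz [31], and we adapt their proof by using Ginibre's variables [16]. Related inequalities are applied to height functions in [1, 11].

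Section 2 describes the model and the estimators. Section 3 states the results and proves those on efficiency. Section 4 proves the bounds on the helicity modulus.

## 2. The model and its estimators

**A. Gibbs distributions.** Let $d\ge2$. A bond $b=(j,j+e_k)$ has direction $k(b)=k$, coupling $\beta_b=\beta_k$ and increment $\nabla_bx=x_{j+e_k}-x_j$. We write $1_k$ for the indicator of the bonds of direction $k$, and $\tau_j$ for translation by $j$. For finite $B\subset\mathbb Z^d$, let $\mathcal B(B)$ be the set of bonds with an end in $B$. Let $\gamma_{\theta,B}$ be the Gibbs conditional expectation given the spins outside $B$. A function is *local* if it depends on finitely many spins, and *invariant* if it is unchanged when one angle is added to all spins.

For $\alpha=0$, let $\pi^+$ and $\pi^f$ be the infinite-volume limits with zero (Dirichlet) and with free boundary conditions. They exist and are Gibbs distributions. They are preserved by translations, by coordinate reflections and by $x\to-x$ (see Section 3.2). Let $\pi_\theta$ be the law of $(x_j+\alpha\cdot j+U)_j$, where $x\sim\pi^+$ and $U$ is an independent uniform angle. It is a stationary Gibbs distribution for (1.1).

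Put $\Lambda_L=\{0,\dots,L\}^d$, $B_L=\{1,\dots,L-1\}^d$ and $n=L^d$. We call $\Lambda_L\setminus B_L$ the *frame* of $\Lambda_L$. We observe one configuration on $\Lambda_L$, under one of two sampling schemes:

- (S) it is the restriction of a sample from $\pi_\theta$;
- (F) it has the Gibbs distribution on $\Lambda_L$ with free boundary conditions.

We call $\beta$ *regular* if $\pi^f(\cos\nabla_bx)=\pi^+(\cos\nabla_bx)$ for every bond. Almost every $\beta$ is regular, and every $\beta$ is regular if $d=2$ (Lemma 3.2).

**B. Local estimators.** A *local estimating function* is a smooth $\mathbb R^{2d}$-valued function $g(\theta,x)$, local and invariant in $x$, such that for some finite $B$

$$\gamma_{\theta,B}\,g(\theta,\cdot)=0\quad\text{for all }\theta.\tag{2.1}$$

It is *nondegenerate* at $\theta$ if the matrix $\pi_\theta(\partial_\theta g)$ is invertible. A *local estimator* is a consistent solution $\tilde\theta=(\tilde\beta,\tilde\alpha)$ of $\sum_j\tau_jg(\theta,x)=0$. The sum runs over the $j\in\Lambda_L$ at distance at least $R$ from the frame, where $R$ is a sufficiently large constant.

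The VEs correspond to

$$g=\frac{\partial W}{\partial x_0}-W\,\frac{\partial H_\theta}{\partial x_0},\tag{2.2}$$

with $W(x)\in\mathbb R^{2d}$ smooth, local and invariant. Their equations are linear in the natural parameters. We allow $W$ to have any finite range. The *block pseudo-likelihood* estimator of order $\ell$ takes for $g$ the $\theta$-gradient of the logarithm of the conditional density on $B_\ell$. The case $\ell=2$ is MPL.

The substitution $x_j\to x_j+\alpha\cdot j$ commutes with translations on invariant functions. In all proofs we therefore take the true $\alpha$ to be $0$, and we write $\gamma_B$ and $\operatorname{Var}_B$ for the conditional mean and variance.

## 3. Efficiency results

### 3.1. Preliminaries and main results

Let $Z_\ell(\alpha)$ be the partition function of (1.1) in $B_\ell$ with all exterior spins equal to $0$. Put

$$S_{B,k}=\sum_{b\in\mathcal B(B),\,k(b)=k}\beta_k\sin\nabla_bx,\qquad F_k=\beta_k\,\pi^+\big(\cos(x_{e_k}-x_0)\big),$$

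and for $\ell\ge2$,

$$I_k^{(\ell)}=\ell^{-d}\,\pi^+\big(\operatorname{Var}_{B_\ell}S_{B_\ell,k}\big),\qquad\Upsilon_k^{(\ell)}=-\ell^{-d}\,\frac{\partial^2\log Z_\ell}{\partial\alpha_k^2}(0).$$

**THEOREM 3.1 (Information identity).** *For every $\beta$, the limits $I_k=\lim_\ell I_k^{(\ell)}$ and $\Upsilon_k=\lim_\ell\Upsilon_k^{(\ell)}$ exist. They satisfy $I_k=\sup_\ell I_k^{(\ell)}>0$, $\Upsilon_k\ge0$ and*

$$I_k+\Upsilon_k=F_k.$$

*As a function of $\beta$, $\Upsilon_k$ is upper semicontinuous and superadditive.*

**THEOREM 3.2 (Efficiency).** *Fix $\theta$ and $k$. Assume scheme* (S), *or scheme* (F) *with $\beta$ regular.*

(a) *Every nondegenerate $g$ gives a local estimator, and $\sqrt n(\tilde\alpha_k-\alpha_k)\to N(0,\sigma_k^2(g))$ in distribution, with the same variance in both schemes. Moreover,*

$$\inf_g\sigma_k^2(g)=1/I_k.$$

*The infimum is unchanged if $g$ is restricted to VEs, or to block pseudo-likelihoods.*

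(b) *Under* (F), *the ML estimator satisfies $\sqrt n(\hat\alpha_k-\alpha_k)\to N(0,1/F_k)$. Under* (S), *with $\hat\alpha_k$ still defined by* (1.2), *this sequence is tight, and each of its limit laws has second moment at most $1/F_k$.*

The best efficiency of local estimators relative to ML is thus

$$\operatorname{Eff}_k=I_k/F_k=1-\Upsilon_k/F_k.$$

REMARK 3.2.1. The proof shows that, at a given $\theta$, every local estimator has the same asymptotic covariance as some VE. This applies in particular to MPL. We do not rank MPL against the particular choice of $W$ studied in [2], and we make no efficiency claim about $\tilde\beta$.

The loss is already incurred by conditioning on the frame. Let $P_{L,h}$, $h\in\mathbb R^d$, be the law under which the frame has its $\pi_\theta$-distribution and the spins in $B_L$ have the conditional distribution with parameter $(\beta,\alpha+h/\sqrt n)$.

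**THEOREM 3.3 (Conditioning on the frame).** *For every $\theta$, under scheme* (S),

$$\log\frac{dP_{L,h}}{dP_{L,0}}=h\cdot D_L-\frac12\sum_kI_kh_k^2+o_P(1),\qquad D_L\to N(0,\operatorname{diag}I_k).$$

*Hence, if $T_L$ is any estimator such that $\sqrt n(T_L-\alpha_k)-h_k$ has under $P_{L,h}$ a limit law independent of $h$, that law has $N(0,1/I_k)$ as a convolution factor. In the family $\{\pi_\theta\}$, the frame alone has Fisher information at least $(\Upsilon_k-o(1))n$ about $\alpha_k$.*

It remains to decide when $\Upsilon_k>0$. Let $G(j)=\pi^f(\cos(x_j-x_0))$ and $\chi=\sum_jG(j)$. Let $m$ be the spontaneous magnetization, that is, the right derivative of the pressure at $h=0$ when $-h\sum_j\cos x_j$ is added to $H_{(\beta,0)}$.

**THEOREM 3.4 (Phase diagram).**

(a) *If $\chi<\infty$, then $\Upsilon_k=0$ for all $k$.*

(b) *If $d=2$ and $\chi=\infty$, then $\sqrt{\Upsilon_1\Upsilon_2}\ge2/\pi$.*

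(c) *If $d\ge3$, then $\Upsilon_k\ge\beta_km^2$, and*

$$\operatorname{Eff}_k\le1-m^2\le\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{dt}{\sum_l\beta_l(1-\cos t_l)}.\tag{3.1}$$

For the isotropic planar model put $\beta_c=\sup\{\beta:\chi<\infty\}$. It is positive, and it is finite by the theorem of Fröhlich and Spencer [15].

**COROLLARY 3.1.** *Let $d=2$ and $\beta_1=\beta_2=\beta$. Then* (1.4) *holds, $\operatorname{Eff}_k=1$ for $\beta<\beta_c$, and*

$$\operatorname{Eff}_k\le1-\frac2{\pi\beta}\Big\lfloor\frac\beta{\beta_c}\Big\rfloor\le1-\frac1{\pi\beta_c}\qquad\text{for }\beta\ge\beta_c.$$

PROOF. Since $\chi$ increases with $\beta$, Theorem 3.4 gives (1.4) for $\beta\ne\beta_c$. Upper semicontinuity gives it at $\beta_c$. Superadditivity then yields $\Upsilon\ge(2/\pi)\lfloor\beta/\beta_c\rfloor$, and $F_k\le\beta$. □

REMARK. With the simulation value $\beta_c\approx1.12$ [18], the efficiency drops from $1$ to less than $0.44$. For $d\ge3$, Theorem 3.4 leaves undecided the parameters with $\chi=\infty$ and $m=0$.

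### 3.2. Proof of Theorem 3.1

We begin with three lemmas. Consider a finite set $V$ of spins and a finite family of bonds. Each bond joins two spins of $V$, or joins one of them to an exterior spin fixed at $0$. For couplings $J_b\ge0$ and real phases $a_b$ put

$$Z_J(a)=\int\exp\Big\{\sum_bJ_b\cos(\nabla_bx+a_b)\Big\}dx,$$

and let $\langle\cdot\rangle_{J,a}$ be the corresponding expectation. Any boundary condition can be absorbed into $a$.

**LEMMA 3.1.** *Let $J\ge J'\ge0$. For $p\in\mathbb Z^V$ put $c(p)=\langle\cos p\cdot x\rangle_{J,0}$, $c'(p)=\langle\cos p\cdot x\rangle_{J',0}$ and $\Delta=c-c'$.*

(a) *$|\langle e^{\mathrm ip\cdot x}\rangle_{J',a}|\le c(p)$. The ratio $Z_J(a)/Z_J(0)$ is nonincreasing in $J$, and hence is at most $1$.*

(b) *$\big(c(p)c'(q)-c(q)c'(p)\big)^2\le\Delta(p+q)\,\Delta(p-q)$.*

(c) *$-\operatorname{Hess}\log Z_J(a)\le-\operatorname{Hess}\log Z_J(0)$ as quadratic forms, for every $a$.*

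(d) *If $J$ and $J'$ differ only on exterior bonds, then $\langle\sin x_i\sin x_j\rangle_{J,0}\le\langle\sin x_i\sin x_j\rangle_{J',0}$.*

Parts (a), (b) and (d) belong to the classical theory [5, 16, 29]. Part (c) is the analogue of [31].

PROOF. The substitution $x=u-v$, $x'=u+v$ preserves Haar measure. Give $x$ the parameters $(J,0)$ and $x'$ the parameters $(J',a)$. With $U_b=\nabla_bu+a_b/2$ and $V_b=\nabla_bv+a_b/2$, the joint weight is the exponential of

$$\sum_b\big[(J_b+J_b')\cos U_b\cos V_b+(J_b-J_b')\sin U_b\sin V_b\big].\tag{3.2}$$

Expanding the exponential shows that $(\phi,\psi)\mapsto E[\phi(u)\psi(v)]$ is a symmetric positive semidefinite form.

For any real $t$,

$$\cos p\cdot x-\cos(p\cdot x'+t)=2\sin(p\cdot u+t/2)\sin(p\cdot v+t/2).$$

This proves the first assertion of (a). The second follows by differentiating $\log[Z_J(a)/Z_J(0)]$ in $J_b$.

For (b), take $a=0$ and apply the Cauchy–Schwarz inequality for the form to

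$$\cos(p\cdot x+q\cdot x')-\cos(q\cdot x+p\cdot x')=2\sin((p+q)\cdot u)\sin((p-q)\cdot v).$$

For (d), take $a=0$. Both (3.2) and $\sin x_i'\sin x_j'-\sin x_i\sin x_j$ are polynomials with nonnegative coefficients in the variables $\cos u_l,\sin u_l,\cos v_l,\sin v_l$. Every monomial in these variables has a nonnegative integral.

For (c), the same substitution gives

$$Z_J(s-t)Z_J(s+t)=\iint\exp\Big\{\sum_b2J_b\cos(\nabla_bu+s_b)\cos(\nabla_bv+t_b)\Big\}du\,dv.$$

By expansion, this is a positive semidefinite kernel in $(s,t)$. The Cauchy–Schwarz inequality at $s=(a+a')/2$, $t=(a-a')/2$ gives

$$Z_J(a)^2Z_J(a')^2\le Z_J(0)^2Z_J(a+a')Z_J(a-a').$$

Take logarithms and expand to second order in $a'$, using that $Z_J$ is even. □

By (a), the expectation $c_B^+(p)$ of $\cos p\cdot x$ with Dirichlet conditions decreases with $B$. The free expectation $c_B^f(p)$ increases with $B$, and $c_B^f\le c_B^+$. The sines have mean zero. Hence $\pi^+$ and $\pi^f$ exist as limits along any sequence $B\uparrow\mathbb Z^d$, and they have the stated symmetries. Denote the limiting expectations by $c^+(p)$ and $c^f(p)$. Part (a) also gives, for finitely supported $a$,

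$$\pi^+\Big(\exp\sum_b\beta_b[\cos(\nabla_bx+a_b)-\cos\nabla_bx]\Big)\le1.\tag{3.3}$$

The next lemma is known [5, 13]; we include a short proof.

**LEMMA 3.2.** *If $\beta$ is regular, then $\pi^f$ and $\pi^+$ agree on invariant local functions. Almost every $\beta$ is regular, and every $\beta$ is regular if $d=2$.*

PROOF. Call $p$ neutral if $\sum_jp_j=0$. The Fourier coefficients of $e^{\beta\cos t}$ are positive, so $c^f(p)>0$ for neutral $p$. If $\beta$ is regular, Lemma 3.1(b) shows that $c^f(p)/c^+(p)$ does not change when a bond increment is added to $p\cdot x$. The ratio therefore equals its value $1$ at $p=0$.

The free and Dirichlet pressures converge to the same convex function of $\beta$. Their gradients converge wherever this function is differentiable, and such $\beta$ are regular.

If $d=2$, every Gibbs distribution of the model is rotation invariant [9]. Then Lemma 3.1(d) gives

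$$\pi^+(\cos(x_i-x_j))=2\pi^+(\sin x_i\sin x_j)\le2\pi^f(\sin x_i\sin x_j)=\pi^f(\cos(x_i-x_j)).\qquad□$$

**LEMMA 3.3.** *Let $\phi$ be continuous, local and invariant, and let $\varepsilon>0$. There are constants $C$ and $R$ such that, for all finitely supported real weights $\omega_j$,*

$$\Big\|\sum_j\omega_j(\tau_j\phi-\pi^+\phi)\Big\|_2\le\varepsilon\sum_j|\omega_j|+C\Big(\sum_j\omega_j^2\Big)^{1/2}$$

*under $\pi^+$. If $\beta$ is regular, the same holds under* (F) *for weights supported in $\Lambda_L$ at distance at least $R$ from the frame.*

PROOF. By uniform approximation we may take $\phi=e^{\mathrm ip\cdot x}$ with $p$ neutral. Put $c=c^+(p)$, and let $B$ be a large cube. By Lemma 3.1(a), $|\gamma_B\phi|\le c_B^+(p)$. Thus

$$E|\tau_j\gamma_B\phi-c|^2\le c_B^+(p)^2-2c\operatorname{Re}E\tau_j\phi+c^2.$$

This is at most $\varepsilon^2$ if $B$, and then $R$, are large; under (F) we use Lemma 3.2. The remaining terms $\tau_j(\phi-\gamma_B\phi)$ are bounded, and they are orthogonal beyond a fixed distance. □

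PROOF OF THEOREM 3.1. For a boundary condition $\xi$ and a real field $v$ on $\mathcal B(B)$ put

$$q_B^\xi(v)=\sum_b\beta_bv_b^2\,\gamma_B(\cos\nabla_bx)-\operatorname{Var}_B\Big(\sum_b\beta_bv_b\sin\nabla_bx\Big).\tag{3.4}$$

This is minus the Hessian of the log partition function with respect to the phases. Hence $\Upsilon_k^{(\ell)}=\ell^{-d}q_{B_\ell}^0(1_k)$. Lemma 3.1(a) and (c) give $q_B^0\ge0$ and $q_B^\xi\le q_B^0$. Averaging the last inequality over $\xi\sim\pi^+$, we obtain

$$F_k-I_k^{(\ell)}\le\Upsilon_k^{(\ell)}+(d-1)\beta_k/\ell.\tag{3.5}$$

Next take the Dirichlet distribution on $B_L$, and consider the translates $B'\subset B_L$ of $B_\ell$ by vectors of $\ell\mathbb Z^d$. Given all other spins, these blocks are independent. Therefore

$$\operatorname{Var}S_{B_L,k}\ge\sum_{B'}E\operatorname{Var}_{B'}S_{B',k}=L^d\big(I_k^{(\ell)}+o(1)\big),$$

by local convergence to $\pi^+$. Inserting this in (3.4) gives

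$$\limsup_L\Upsilon_k^{(L)}\le F_k-I_k^{(\ell)}.\tag{3.6}$$

Together, (3.5) and (3.6) show that both limits exist, that their sum is $F_k$, and that $I_k\ge I_k^{(\ell)}$ for all $\ell$. Clearly $I_k^{(2)}>0$. They also show that $\Upsilon_k$ is the infimum over $\ell$ of the continuous functions on the right of (3.5), so it is upper semicontinuous.

Finally, take two copies of $B_\ell$, with couplings $\beta$ and $\beta'$ and the same phases $a$. Join corresponding spins by bonds of coupling $\lambda$ and phase $0$. Letting $\lambda$ go from $0$ to $\infty$ in Lemma 3.1(a) gives

$$\frac{Z_{\beta+\beta'}(a)}{Z_{\beta+\beta'}(0)}\le\frac{Z_\beta(a)}{Z_\beta(0)}\,\frac{Z_{\beta'}(a)}{Z_{\beta'}(0)}.$$

The terms of second order in $a$ yield superadditivity. □

### 3.3. Proof of Theorem 3.2

*Asymptotic normality.* Let $\psi$ be continuous, local and invariant, with $\gamma_B\psi=0$. The sum $\sigma^2(\psi)=\sum_j\pi^+(\psi\,\tau_j\psi)$ has finitely many nonzero terms. We show that $Y=n^{-1/2}\sum_j\tau_j\psi$ converges to $N(0,\sigma^2(\psi))$, by the method of [4, 7].

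Let $Y_j$ be the part of $Y$ coming from indices within a large fixed distance of $j$. Then $Y-Y_j$ does not depend on the spins in $j+B$, so $E[\tau_j\psi\,e^{\mathrm it(Y-Y_j)}]=0$. It follows that

$$\frac d{dt}Ee^{\mathrm itY}=-t\,E\Big[e^{\mathrm itY}n^{-1/2}\sum_jY_j\,\tau_j\psi\Big]+O(t^2n^{-1/2}).$$

By Lemma 3.3, $n^{-1/2}\sum_jY_j\,\tau_j\psi\to\sigma^2(\psi)$ in $L^2$. Solving the differential equation proves the claim.

Lemma 3.3 also applies to $\partial_\theta g$, and the second derivatives of $g$ are locally bounded. The inverse function theorem gives a consistent root. Taylor's formula gives, for any consistent root,

$$\sqrt n(\tilde\theta-\theta)=-A^{-1}n^{-1/2}\sum_j\tau_jg+o_P(1),\qquad A=\pi^+(\partial_\theta g).$$

Thus $\sigma_k^2(g)=\sigma^2(\psi)$, where $\psi$ is the $\alpha_k$-component of $-A^{-1}g$.

*Lower bound.* Let $s$ be the $\theta$-gradient of $\sum_k\beta_k\cos(x_{e_k}-x_0-\alpha_k)$. Differentiating (2.1) gives

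$$A=-\sum_j\pi^+\big(g\,\tau_js^{\mathsf T}\big),\tag{3.7}$$

where only the bonds in $\mathcal B(B)$ contribute. Hence $\pi^+(\psi S_{B,k})=1$. Let $\Psi$ be the sum of $\tau_j\psi$ over the $j$ with $j+B\subset B_L$. Since $\gamma_{B_L}\Psi=0$,

$$n(1+o(1))=\pi^+\big[\Psi\,(S_{B_L,k}-\gamma_{B_L}S_{B_L,k})\big]\le n\big[(\sigma^2(\psi)+o(1))I_k^{(L)}\big]^{1/2}.$$

Therefore $\sigma_k^2(g)\ge1/I_k$.

*Block pseudo-likelihood.* Here $-A$ is the mean conditional covariance matrix of the scores. It is positive definite, because the functions $e^{\pm\mathrm i\nabla_bx}$, $b\in\mathcal B(B_\ell)$, are distinct characters that depend on spins in $B_\ell$. Reflection of the $k$th coordinate changes the sign of the $\alpha_k$-score and fixes the others. Consequently

$$\psi=\big(S_{B_\ell,k}-\gamma_{B_\ell}S_{B_\ell,k}\big)\big/\big(\ell^dI_k^{(\ell)}\big).$$

Split $\sum_j\tau_j\psi$ into the $\ell^d$ classes of $j$ modulo $\ell$. Within a class the terms are orthogonal. The triangle inequality gives $\sigma^2(\psi)\le1/I_k^{(\ell)}$, which tends to $1/I_k$.

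*Variational estimators.* Let $g$ be any nondegenerate local estimating function, evaluated at the true $\theta$. Put $\rho=\exp\sum_{b\in\mathcal B(B)}\beta_b\cos\nabla_bx$. The function $g\rho$ has integral zero over $\mathbb T^B$. So $g\rho=\sum_{i\in B}\partial_i^2\Phi$ for a unique smooth $\Phi$ with integral zero over $\mathbb T^B$, and $\Phi$ is local and invariant. With $W_i=\rho^{-1}\partial_i\Phi$,

$$g=\sum_{i\in B}g_i,\qquad g_i=\partial_iW_i-W_i\,\partial_iH_\theta.$$

For $W=\sum_i\tau_{-i}W_i$, the function (2.2) equals $\sum_i\tau_{-i}g_i$ at the true $\theta$. Each $g_i$ satisfies $\gamma_{\{i\}}g_i=0$. Translating these terms separately changes neither (3.7) nor $\sum_j\pi^+(g\,\tau_jg^{\mathsf T})$. This VE therefore has the same asymptotic covariance as the estimator defined by $g$, and (a) is proved.

*Maximum likelihood.* Let $\bar S_k$ be $n^{-1/2}$ times the sum of $\beta_k\sin\nabla_bx$ over the bonds of direction $k$ in $\Lambda_L$. By Taylor's formula and Lemma 3.3,

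$$\sum_{b\subset\Lambda_L}\beta_b\big[\cos(\nabla_bx-h_{k(b)}/\sqrt n)-\cos\nabla_bx\big]=h\cdot\bar S-\frac12\sum_kF_kh_k^2+\eta_L,\tag{3.8}$$

where $\eta_L$ is uniformly bounded and tends to $0$ in probability. The exponential of (3.8) has mean $1$ under (F), since the normalizing constant does not depend on $\alpha$. Under (S) it has mean at most $1$, by (3.3).

In both cases $Ee^{h\cdot\bar S}$ is bounded in $L$ for every $h$, which gives uniform integrability. Under (F) we conclude that $Ee^{h\cdot\bar S}\to\exp(\frac12\sum F_kh_k^2)$. Under (S), the second-order term of (3.3) gives $E\bar S_k^2\le F_k+o(1)$. Finally, $\sqrt n\,\hat\alpha_k=\bar S_k/F_k+o_P(1)$ by Lemma 3.3. □

### 3.4. Proof of Theorem 3.3

Write $S_B=(S_{B,k})_k$. With the blocks $B'$ used for (3.6), put

$$D_L=n^{-1/2}(S_{B_L}-\gamma_{B_L}S_{B_L}),\qquad D_L^{(\ell)}=n^{-1/2}\sum_{B'}(S_{B'}-\gamma_{B'}S_{B'}).$$

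The difference $D_L-D_L^{(\ell)}$ does not depend on the spins in the blocks, so it is orthogonal to $D_L^{(\ell)}$. Its mean square therefore tends to $\sum_k(I_k-I_k^{(\ell)})$.

Given the spins outside the blocks, the summands of $D_L^{(\ell)}$ are independent, centred and $O(n^{-1/2})$. Their total conditional covariance tends in probability to $\operatorname{diag}I_k^{(\ell)}$, by Lemma 3.3 and reflection symmetry. Apply Lindeberg's theorem and let $\ell\to\infty$. The conditional law of $D_L$ given the frame then converges in probability to $N(0,\operatorname{diag}I_k)$.

As in (3.8), the likelihood ratio is $e^{h\cdot D_L+\eta_L}/\gamma_{B_L}(e^{h\cdot D_L+\eta_L})$, with $\eta_L$ bounded and tending to $0$ in probability. By (3.3) and the inequalities of Cauchy–Schwarz and Jensen, $Ee^{h\cdot D_L}$ is bounded for every $h$. Hence the denominator tends in probability to $\exp(\frac12\sum I_kh_k^2)$. This proves the expansion. The statement on $T_L$ is Hájek's convolution theorem for locally asymptotically normal experiments [34].

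Under $\pi_\theta$ the configuration on $\Lambda_L$ has a positive density that is smooth in $\alpha$. The mean of $\sqrt n\,\bar S_k$ has $\alpha_k$-derivative $n(F_k+o(1))$, and its variance is at most $n(F_k+o(1))$. By the Cramér–Rao inequality, the Fisher information of the window is at least $n(F_k-o(1))$. This information is the sum of that of the frame and the conditional information $nI_k^{(L)}$. Now use Theorem 3.1. □

## 4. The helicity modulus

In this section we prove Theorem 3.4. We use the Simon–Lieb inequality for plane rotators [25, 32, 33]:

$$G(j)\le\sum_{|i|_\infty=r}G(i)\,G(j-i),\qquad|j|_\infty>r.\tag{4.1}$$

It implies that $G$ decays exponentially as soon as $\sum_{|i|_\infty=r}G(i)<1$ for some $r$. In particular, this happens when $\chi<\infty$.

### 4.1. Proof of Theorem 3.4(a)

For a bond $b$ leaving $B_\ell$, let $x_b$ be its interior spin and $t_b$ the $k$th coordinate of its exterior end. A change of variables turns the phases $s1_k$ into boundary values $st_b$. Hence, with Dirichlet expectations and sums over such bonds,

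$$\ell^d\Upsilon_k^{(\ell)}=\sum_b\beta_bt_b^2\langle\cos x_b\rangle-\sum_{b,b'}\beta_b\beta_{b'}t_bt_{b'}\langle\sin x_b\sin x_{b'}\rangle.$$

Integration by parts with $\sum_{j\in B_\ell}\partial_j$ gives $\langle\cos x_b\rangle=\sum_{b'}\beta_{b'}\langle\sin x_b\sin x_{b'}\rangle$. Using Lemma 3.1(d) and (a), we obtain

$$\ell^d\Upsilon_k^{(\ell)}=\frac12\sum_{b,b'}\beta_b\beta_{b'}(t_b-t_{b'})^2\langle\sin x_b\sin x_{b'}\rangle\le C\ell^{d-1}\sum_j(|j|+2)^2G(j).$$

The last sum is finite, so $\Upsilon_k=0$. □

### 4.2. Coarse graining

The *grid* of mesh $\ell$ consists of the sites with at least one coordinate divisible by $\ell$. A *cell* $\mathcal C$ is the set of bonds $(j,j+e_k)$, $1\le k\le d$, with $j$ in a translate of $\{0,\dots,\ell-1\}^d$ by a vector of $\ell\mathbb Z^d$. It consists of the bonds touching one block $B'$, together with $O(\ell^{d-1})$ bonds of the grid. Given the grid spins $\xi$, the blocks are independent. For a real bond field $v$ put

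$$w_{\mathcal C}(\xi,v)=\log\int\exp\Big\{\sum_{b\in\mathcal C}\beta_b\cos(\nabla_bx+v_b)\Big\}dx_{B'}.$$

This function is smooth and $2\pi$-periodic in each $v_b$. For every $f:\mathbb Z^d\to\mathbb T$,

$$w_{\mathcal C}(\xi+f,v)=w_{\mathcal C}(\xi,v+\nabla f).\tag{4.2}$$

Let $Q_{\mathcal C}^\xi=-\operatorname{Hess}_vw_{\mathcal C}(\xi,0)$. It is given by (3.4), with the sums taken over $\mathcal C$. Let $\operatorname{osc}_{\mathcal C}v$ be the largest difference between values of $v$ on parallel bonds of $\mathcal C$. From now on, constants may depend on $\ell$ unless we say otherwise.

**LEMMA 4.1.** *Let $\kappa_k>\Upsilon_k$ for all $k$. For every sufficiently large $\ell$ there is $C$ such that, for all $\xi$ and $v'$, the form $-\operatorname{Hess}_vw_{\mathcal C}(\xi,v')$ evaluated at $v$ is at most*

$$Q_{\mathcal C}^*(v)=\sum_{b\in\mathcal C}\kappa_{k(b)}v_b^2+C(\operatorname{osc}_{\mathcal C}v)^2.$$

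PROOF. By Lemma 3.1(c), the form is at most $q_{B'}^0(v)+\sum\beta_bv_b^2$, where the sum is over the grid bonds of $\mathcal C$. On fields $v=\sum_kt_k1_k$, this bound equals $\ell^d\sum_k(\Upsilon_k^{(\ell)}+O(1/\ell))t_k^2$; the cross terms vanish by reflection. For large $\ell$ it is strictly less than $\sum_b\kappa_{k(b)}v_b^2$ on all such nonzero fields. These are exactly the nonzero fields of oscillation zero. Compactness of the unit sphere now gives $C$. □

The next result is the McBryan–Spencer bound [27], with the coupling replaced by the helicity modulus.

**PROPOSITION 4.1.** *Let $d=2$, $\kappa_k>\Upsilon_k$ and $\bar\kappa=\sqrt{\kappa_1\kappa_2}$. Then $G(j)\le C|j|^{-1/(2\pi\bar\kappa)}$. In particular, $\chi=\infty$ implies $\Upsilon_1>0$ and $\Upsilon_2>0$.*

PROOF. Take $\ell$ as in Lemma 4.1. Translate the grid so that one of its vertical lines contains $0$ and one of its horizontal lines contains $j$. Put $\|y\|^2=y_1^2/\kappa_1+y_2^2/\kappa_2$, $R=\|j\|/3$, and

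$$\phi(y)=\Big[\log\frac R{\max(\|y\|,1)}\Big]_+,\qquad f=\frac{\phi-\phi(\cdot-j)}{2\pi\bar\kappa},\qquad v=\nabla f.$$

For large $|j|$ we have $f_0-f_j=(\pi\bar\kappa)^{-1}\log R$ and

$$\sum_{\mathcal C}Q_{\mathcal C}^*(v)=(\pi\bar\kappa)^{-1}\log R+O(1),\qquad\sum_b|v_b|^3=O(1).$$

In a large box with free boundary conditions, shift the contours of integration from $x$ to $x+\mathrm if$. This gives

$$Ee^{\mathrm i(x_0-x_j)}=e^{-(f_0-f_j)}E\Big[e^{\mathrm i(x_0-x_j)}\prod_{\mathcal C}e^{T_{\mathcal C}}\Big],$$

where $T_{\mathcal C}=\sum_{b\in\mathcal C}\beta_b[\cos(\nabla_bx+\mathrm iv_b)-\cos\nabla_bx]$.

Condition on the grid. In the expansion of $\log E[e^{T_{\mathcal C}}\mid\xi]$ in $v$, the linear term is imaginary and the quadratic term is $\frac12Q_{\mathcal C}^\xi(v)$. Hence

$$\big|E[e^{T_{\mathcal C}}\mid\xi]\big|\le\exp\Big\{\frac12Q_{\mathcal C}^*(v)+C\sum_{b\in\mathcal C}|v_b|^3\Big\}$$

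for small $v$, and for bounded $v$ after enlarging $C$. Multiplying these bounds proves the first assertion. If $\Upsilon_1\Upsilon_2=0$, we may take $2\pi\bar\kappa<1$, and then (4.1) gives $\chi<\infty$. □

### 4.3. Proof of Theorem 3.4(b)

By Proposition 4.1, both $\Upsilon_k$ are positive. Fix $\kappa_k>\Upsilon_k$; we must show that $\bar\kappa\ge2/\pi$. We insert a vortex at a random position and bound the mutual information between that position and the resulting sample from both sides.

*Step 1: The random vortex.* Fix an integer $K\ge10$. We shall choose a large mesh $\ell$, then a large multiple $r_*$ of $2\ell$, and finally let $M\to\infty$. Put $r_i=r_*K^{M-i}$ for $0\le i\le M$.

Let $z_0=0$. Let the increments $z_i-z_{i-1}$ be independent and uniform on

$$\{y\in r_i\mathbb Z^2:|y|_\infty\le r_{i-1}/10\}.$$

Each increment has $N=(2\lfloor K/10\rfloor+1)^2\ge(K/10)^2$ possible values. The path $z=(z_1,\dots,z_M)$ is independent of $x\sim\pi^+$.

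Let $\zeta:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/3$. Put $\operatorname{Arg}y=\arg(y_1/\sqrt{\kappa_1}+\mathrm iy_2/\sqrt{\kappa_2})\in\mathbb T$, with $\operatorname{Arg}0=0$. Define

$$A_j(y)=\operatorname{Arg}\Big(y-\sum_{i=1}^j\zeta\Big(\frac{y-z_{i-1}}{r_{i-1}}\Big)(z_i-z_{i-1})\Big),\qquad0\le j\le M.$$

Let $O_i$ be the disc with centre $z_i$ and radius $r_i/3$. It lies in the disc with centre $z_{i-1}$ and radius $r_{i-1}/4$. Thus $A_M=A_j$ outside $O_j$.

On $O_{i-1}\setminus O_i$, $i\le j$, the vector inside $\operatorname{Arg}$ is $y-z_{i-1}-\zeta\cdot(z_i-z_{i-1})$. Its length is comparable to $|y-z_i|$, and hence to $|y-z_j|$. On $O_j$ it is $y-z_j$. Therefore $A_j$ is smooth except at $z_j$, has winding number one around $z_j$, and satisfies

$$|\partial A_j(y)|\le C|y-z_j|^{-1},\qquad|\partial^2A_j(y)|\le C|y-z_j|^{-2},\tag{4.3}$$

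with $C$ depending only on $\kappa$ and $\zeta$.

On the part of $O_{i-1}\setminus O_i$ within distance $r_{i-1}/4$ of $z_{i-1}$, we have $A_M=\operatorname{Arg}(y-z_i)$ and $r_i/3\le|y-z_i|\le r_{i-1}$. The integral of $\sum_k\kappa_k(\partial_kA_M)^2$ over this part is at most $2\pi\bar\kappa\log(3K)$. The integral over the rest of $O_{i-1}\setminus O_i$ is bounded, by (4.3).

Let $\Lambda$ be the closed square of side $r_0$ centred at $0$. Let $v^j$ be the lattice gradient of $A_j$, with values in $(-\pi,\pi]$. By (4.3), the error in replacing sums by integrals is bounded, and so is $\sum_{\mathcal C}(\operatorname{osc}_{\mathcal C}v^M)^2$. Hence

$$\frac12\sum_{\mathcal C\subset\Lambda}Q_{\mathcal C}^*(v^M)\le M(\pi\bar\kappa\log K+C_0)+C_1.\tag{4.4}$$

Here $C_0$ depends only on $\kappa$ and $\zeta$, and $C_1$ does not depend on $M$ or $z$.

*Step 2: Upper bound on the information.* Let $\xi$ be the grid spins in $\Lambda$, and define the observation

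$$Y=\xi+A_M-A_0.$$

It agrees with $\xi$ on the frame of $\Lambda$. By the Gibbs property, $\xi$ has a density

$$\rho(\xi)=\rho_\partial(\xi)\exp\sum_{\mathcal C\subset\Lambda}w_{\mathcal C}(\xi,0),$$

where $\rho_\partial$ depends only on the frame. Define $\rho^*$ by the same formula, with $w_{\mathcal C}(\xi,v^0)$ in place of $w_{\mathcal C}(\xi,0)$. Then $\int\rho^*\le1$, by (3.3).

Given $z$, the density of $Y$ at the observed point is $\rho(\xi)$. If $\rho_Y$ is the marginal density of $Y$, Jensen's inequality gives $E\log(\rho^*/\rho_Y)(Y)\le0$. The mutual information therefore satisfies

$$\mathcal I(z;Y)\le E\log\frac{\rho(\xi)}{\rho^*(Y)}=E\sum_{\mathcal C\subset\Lambda}\big[w_{\mathcal C}(\xi,0)-w_{\mathcal C}(\xi,v^M)\big],$$

where we used (4.2). Apply Taylor's formula in $v^M$. The linear term has mean zero, since $\pi^+(\sin\nabla_bx)=0$. Lemma 4.1 bounds the remainder, and (4.4) gives

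$$\mathcal I(z;Y)\le M(\pi\bar\kappa\log K+C_0)+C_1.\tag{4.5}$$

*Step 3: Locating the vortex.* We estimate $z_i$ from $Y$ and $z_1,\dots,z_{i-1}$. These data determine $\xi+f$, where $f=A_M-A_{i-1}$. All estimates below are conditional on $z$, and uniform in $z$, $i$ and $M$.

Put $r=r_{i-1}$. Let $\Lambda'\subset\Lambda$ be the square of side $r$ centred at $z_{i-1}$. It is tiled by cells, and $f$ vanishes on its frame. Let $S_k$ be the sum of $\beta_k\sin\nabla_bx$ over the bonds of direction $k$ in these cells. Define

$$X_k(\xi)=E[S_k\mid\text{grid}]-E[S_k\mid\text{frame of }\Lambda'].$$

Both terms are given by the Gibbs conditional distributions, so $X_k$ is defined at every grid configuration. The variance decomposition and Theorem 3.1 give

$$EX_k(\xi)^2=r^2\big(I_k^{(r)}-I_k^{(\ell)}\big)\le r^2\delta_\ell,\qquad\delta_\ell=\max_k\big(I_k-I_k^{(\ell)}\big),\tag{4.6}$$

and $\delta_\ell\to0$.

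We next compute the response of $X_k$ to $f$. Let $u$ be the lattice gradient of $f$, with values in $(-\pi,\pi]$. By (4.3),

$$\sum_b|u_b|=O(r),\qquad\sum_bu_b^2+\sum_{\mathcal C}\operatorname{osc}_{\mathcal C}u=O(\log r).$$

The second term of $X_k$ is unchanged by $f$. The first is minus the derivative of $\sum_{\mathcal C}w_{\mathcal C}(\xi,v)$ at $v=0$ in the direction $1_k$. By (4.2) and Taylor's formula,

$$X_k(\xi+f)-X_k(\xi)=\sum_{\mathcal C\subset\Lambda'}\sum_{l=1}^2\bar u_{\mathcal C,l}\,Q_{\mathcal C}^\xi(1_k,1_l)+O(\log r),$$

where $\bar u_{\mathcal C,l}$ is the average of $u$ over the bonds of direction $l$ in $\mathcal C$.

By (3.4) and reflection symmetry, $Q_{\mathcal C}^\xi(1_k,1_l)$ has mean zero for $l\ne k$. For $l=k$ its mean is $\ell^2\mu_k$, where

$$\mu_k=F_k-I_k^{(\ell)}\ge\Upsilon_k>0.$$

Lemma 3.3 now gives, in $L^2$ as $r\to\infty$ with $\ell$ fixed,

$$X_k(\xi+f)-X_k(\xi)=\mu_k\sum_{k(b)=k}u_b+o(r).\tag{4.7}$$

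The sums in (4.7) are determined by topology. The function $f$ has compact support, winds $+1$ around $z_M$, and winds $-1$ around $z_{i-1}$. Its total increment along the horizontal line at height $t$ is therefore

$$2\pi\big(\mathbf 1\{(z_M)_2>t\}-\mathbf 1\{(z_{i-1})_2>t\}\big).$$

This equals the sum of $u$ along the lattice row at that height, except for a bounded number of rows near the two singular points. Those rows contribute $O(\log r)$. The same reasoning applies to columns. Thus

$$\sum_{k(b)=1}u_b=2\pi(z_M-z_{i-1})_2+O(\log r),\qquad\sum_{k(b)=2}u_b=-2\pi(z_M-z_{i-1})_1+O(\log r).$$

Accordingly, put

$$\hat z=z_{i-1}+\frac1{2\pi}\Big(-\frac{X_2(\xi+f)}{\mu_2},\ \frac{X_1(\xi+f)}{\mu_1}\Big).$$

By (4.6) and (4.7), each coordinate of $\hat z-z_M$ has $L^2$-norm at most

$$r\Big(\frac{\sqrt{\delta_\ell}}{2\pi\min_k\Upsilon_k}+o(1)\Big).$$

Recall that $r_i=r/K$. By Chebyshev's inequality, we can choose $\ell$, and then $r_*$, so large that

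$$P\big(|\hat z-z_M|_\infty\ge r_i/4\big)\le1/\log N.$$

Since $|z_M-z_i|_\infty\le r_i/9$, outside this event the point of $z_{i-1}+r_i\mathbb Z^2$ nearest to $\hat z$ is $z_i$.

*Step 4: Conclusion.* Fano's inequality [8] states that a variable with $N$ values, which can be guessed with error probability $\varepsilon$, has conditional entropy at most $\log2+\varepsilon\log N$. Hence the entropy of $z_i$ given $Y,z_1,\dots,z_{i-1}$ is at most $2$. By the chain rule,

$$\mathcal I(z;Y)\ge M(\log N-2)\ge M(2\log K-7).$$

Compare this with (4.5), divide by $M$, and let $M\to\infty$. We obtain

$$2\log K-7\le\pi\bar\kappa\log K+C_0.$$

The constant $C_0$ does not depend on $K$, so $\bar\kappa\ge2/\pi$. Letting $\kappa_k\downarrow\Upsilon_k$ completes the proof. □

### 4.4. Proof of Theorem 3.4(c)

We apply Mermin's argument [28] after coarse graining. The resulting inequality is the one suggested by Josephson's relation [21].

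Consider the model on a torus of even side $N$, with $-h\sum_j\cos x_j$ added to the energy, $h>0$. Let $m_{N,h}=E\cos x_0$. By convexity of the pressure, $\liminf_Nm_{N,h}\ge m$.

Fix $\kappa$ and $\ell$ as in Lemma 4.1. Let $t=2\pi/M$ with an integer $M\ge3$, and let $N$ be a multiple of $2\ell M$. Put

$$f_j=\cos(tj_k),\qquad\lambda=2(1-\cos t),\qquad T=\sum_jf_j\sin x_j,\qquad S=\sum_b\beta_b\nabla_bf\,\sin\nabla_bx.$$

The infrared bound of Fröhlich, Simon and Spencer [14] states that

$$ET^2\le\frac{\sum_jf_j^2}{\beta_k\lambda}=\frac{N^d}{2\beta_k\lambda}.\tag{4.8}$$

Its standard consequence for the magnetization [14] is the second inequality in (3.1).

Let $\partial_f=\sum_jf_j\partial_j$. Integration by parts gives $E\,\partial_f\phi=E[\phi(S+hT)]$ for smooth $\phi$. Apply this to $\phi=T$ and to $\phi=S+hT$, and use (4.8). We find

$$E[TS]=N^d\big(\tfrac12m_{N,h}+o(1)\big),\qquad ES^2=\sum_b\beta_b(\nabla_bf)^2E\cos\nabla_bx+N^do(1).$$

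Here $o(1)$ tends to zero as $h\downarrow0$, for fixed $t$ and uniformly in $N$.

Write $S=S'+\sum_{\mathcal C}S_{\mathcal C}$, where $S'=E[S\mid\text{grid}]$ and $S_{\mathcal C}$ is the conditionally centred contribution of the cell $\mathcal C$. Each $S_{\mathcal C}$ is $O(t)$, and it is orthogonal to the terms of $T$ outside its block. Hence $E[TS']=E[TS]+O(tN^d)$.

The field changes the conditional law in a block by $O(h)$. So (3.4) and Lemma 4.1 give

$$ES'^2=ES^2-\sum_{\mathcal C}ES_{\mathcal C}^2=\sum_{\mathcal C}EQ_{\mathcal C}^\xi(\nabla f)+N^do(1)\le N^d\big(\tfrac12\kappa_k\lambda+O(t^4)+o(1)\big).$$

Apply the Cauchy–Schwarz inequality to $E[TS']$, using (4.8). Letting $N\to\infty$ and then $h\downarrow0$, we obtain

$$m\le\big(\kappa_k/\beta_k+O(t^2)\big)^{1/2}+O(t).$$

Let $t\to0$ and $\kappa_k\downarrow\Upsilon_k$. This gives $\Upsilon_k\ge\beta_km^2$. Since $F_k\le\beta_k$, the first inequality in (3.1) follows. □

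## REFERENC[1] AIZENMAN, M., HAREL, M., PELED, R. and SHAPIRO, J. (2021). Depinning in integer-restricted Gaussian fields and BKT phases of two-component spin models. arXiv:2110.09498.

[2] ALMEIDA, M. P. and GIDAS, B. (1993). A variational method for estimating the parameters of MRF from complete or incomplete data. *Ann. Appl. Probab.* **3** 103–136.

[3] BESAG, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24** 179–195.

[4] BOLTHAUSEN, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* **10** 1047–1050.

[5] BRICMONT, J., FONTAINE, J. R. and LANDAU, L. J. (1977). On the uniqueness of the equilibrium state for plane rotators. *Comm. Math. Phys.* **56** 281–296.

[6] CHAYES, L. (1998). Discontinuity of the spin-wave stiffness for the two-dimensional XY model. *Comm. Math. Phys.* **197** 623–640.

[7] COMETS, F. and JANŽURA, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35** 608–621.

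[8] COVER, T. M. and THOMAS, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken, NJ.

[9] DOBRUSHIN, R. L. and SHLOSMAN, S. B. (1975). Absence of breakdown of continuous symmetry in two-dimensional models of statistical physics. *Comm. Math. Phys.* **42** 31–40.

[10] EBNER, B., FISCHER, A., GAUNT, R. E., PICKER, B. and SWAN, Y. (2023). Stein's method of moments. arXiv:2305.19031.

[11] VAN ENGELENBURG, D. and LIS, M. (2023). On the duality between height functions and continuous spin models. arXiv:2303.08596.

[12] FISHER, M. E., BARBER, M. N. and JASNOW, D. (1973). Helicity modulus, superfluidity, and scaling in isotropic systems. *Phys. Rev. A* **8** 1111–1124.

[13] FRÖHLICH, J. and PFISTER, C.-E. (1983). Spin waves, vortices, and the structure of equilibrium states in the classical XY model. *Comm. Math. Phys.* **89** 303–327.

[14] FRÖHLICH, J., SIMON, B. and SPENCER, T. (1976). Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.* **50** 79–95.

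[15] FRÖHLICH, J. and SPENCER, T. (1981). The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. *Comm. Math. Phys.* **81** 527–602.

[16] GINIBRE, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* **16** 310–328.

[17] GUYON, X. and KÜNSCH, H. R. (1992). Asymptotic comparison of estimators in the Ising model. *Lecture Notes in Statist.* **74** 177–198. Springer, New York.

[18] HASENBUSCH, M. (2005). The two-dimensional XY model at the transition temperature: A high-precision Monte Carlo study. *J. Phys. A* **38** 5869–5883.

[19] HYVÄRINEN, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

[20] JANŽURA, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. *Kybernetika* **33** 133–159.

[21] JOSEPHSON, B. D. (1966). Relation between the superfluid density and order parameter for superfluid He near $T_c$. *Phys. Lett.* **21** 608–609.

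[22] KOEHLER, F., HECKETT, A. and RISTESKI, A. (2022). Statistical efficiency of score matching: The view from isoperimetry. arXiv:2210.00726.

[23] KOSTERLITZ, J. M. and THOULESS, D. J. (1973). Ordering, metastability and phase transitions in two-dimensional systems. *J. Phys. C* **6** 1181–1203.

[24] LAMMERS, P. (2022). A dichotomy theory for height functions. arXiv:2211.14365.

[25] LIEB, E. H. (1980). A refinement of Simon's correlation inequality. *Comm. Math. Phys.* **77** 127–135.

[26] LIU, S., KANAMORI, T., JITKRITTUM, W. and CHEN, Y. (2018). Fisher efficient inference of intractable models. arXiv:1805.07454.

[27] MCBRYAN, O. A. and SPENCER, T. (1977). On the decay of correlations in SO(n)-symmetric ferromagnets. *Comm. Math. Phys.* **53** 299–302.

[28] MERMIN, N. D. (1967). Absence of ordering in certain classical systems. *J. Math. Phys.* **8** 1061–1064.

[29] MESSAGER, A., MIRACLE-SOLÉ, S. and PFISTER, C.-E. (1978). Correlation inequalities and uniqueness of the equilibrium state for the plane rotator ferromagnetic model. *Comm. Math. Phys.* **58** 19–29.

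[30] NELSON, D. R. and KOSTERLITZ, J. M. (1977). Universal jump in the superfluid density of two-dimensional superfluids. *Phys. Rev. Lett.* **39** 1201–1205.

[31] REGEV, O. and STEPHENS-DAVIDOWITZ, N. (2017). An inequality for Gaussians on lattices. *SIAM J. Discrete Math.* **31** 749–757.

[32] RIVASSEAU, V. (1980). Lieb's correlation inequality for plane rotors. *Comm. Math. Phys.* **77** 145–147.

[33] SIMON, B. (1980). Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* **77** 111–126.

[34] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.
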